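# Inflection traps: structurally stable failure of BFGS trust-region methods that keep negative curvature

Claude

*Autonomous unpublished manuscript*

We study the trust-region method that solves its subproblems exactly and builds spectrally scaled BFGS matrices from the last $m$ secant pairs, including pairs of negative curvature. The constants of the radius rule are assumed to satisfy explicit inequalities, which admit common textbook values and are stricter for $m=1$. For every dimension $n\ge2$ and every memory $1\le m\le\infty$, we exhibit an open set of objective functions, containing coercive quartic polynomials, and an open set of starting points from which the unsafeguarded iterates converge to a nonstationary point. For $m\ge2$, skipping the pairs with $|s^{\mathrm T}y|\le\omega\|s\|\|y\|$ only turns the failure into a long stall: on the same sets, the gradient stays bounded away from zero for at least $c/\omega$ iterations, for all small $\omega>0$. This order is sharp for $m=2$ on problems with bounded level sets. The failure follows from a local condition on the first three derivatives of the objective.

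**Keywords:** trust region; L-BFGS method; negative curvature; hard case; nonconvergence; structural stability

**AMS Subject Classification:** 90C30; 90C53; 65K05

## 1. Introduction

A trust-region method for minimizing $f:\mathbb R^n\to\mathbb R$ takes its trial step at $x_k$ from the problem

$$
\min_{d}\ \phi_k(d)=g_k^{\mathrm T}d+\tfrac12d^{\mathrm T}B_kd,\qquad \|d\|\le\Delta_k, \tag{1}
$$

where $g_k=\nabla f(x_k)$. Since $B_k$ need not be positive definite, a quasi-Newton model may retain secant pairs $\{s,y\}$ with $s^{\mathrm T}y<0$. Apostolopoulou, Sotiropoulos and Pintelas [1] took this route. For BFGS matrices formed from one or two pairs of either sign, they solve (1), including the hard case, by vector operations alone. Spectral computations for larger memories were developed later [2,9].

The convergence argument of [1, Theorem 5.2] assumes that the matrices are bounded. The experiments there discard a pair when $|s^{\mathrm T}y|\le\omega\|s\|\|y\|$, with $\omega=10^{-12}$, which bounds $\|B_k\|$ only by a multiple of $1/\omega$. General theory tolerates linear growth of $\|B_k\|$, and the examples showing the limits of that theory prescribe the matrices [8,16]. It does not say whether the BFGS formula itself produces harmful growth on more than exceptional problems.

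Known counterexamples leave room for optimism. Line-search BFGS can fail on nonconvex functions [5,11], even on polynomials [6,12]. Recent constructions cover L-BFGS with arbitrary Wolfe constants [7] and the DFP method [10]. These examples fit an objective to a chosen sequence, as does Yuan's trust-region example [17]. To our knowledge, none has been shown to survive arbitrary small perturbations of both the objective and the starting point. Closer in spirit to our result is the attraction of line-search Newton iterations to singular points [3].

The purpose of this work is to show that the failure of the method of [1] is stable under such perturbations. Under conditions (4) and (5) below on the radius rule, we find open sets of objectives and starting points with the following properties.

1. If $\omega=0$, the iterates converge to a nonstationary point, whatever the memory.
2. If $m\ge2$ and $\omega>0$ is small, the method stalls for at least $c/\omega$ iterations. The sets do not depend on $m\ge2$ or on $\omega$.

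The iterates are caught by the surface on which the curvature of $f$ along its gradient vanishes. On the concave side, a step along the negative gradient gives a small negative $s^{\mathrm T}y$, and the model acquires a large spurious negative eigenvalue. The next subproblem is close to the hard case, so its solution moves sideways. The pair from that step then steers the following step so that $s^{\mathrm T}y$ is small again. The ratio test keeps the radius proportional to the distance from the surface, which is never crossed.

Section 2 specifies the algorithm and the local condition on $f$. Section 3 treats the matrices and Section 4 the two kinds of step. The main theorem is proved in Section 5. Section 6 gives examples, and Section 7 concludes.

*Notation.* The Euclidean norm and the induced operator norms are written $\|\cdot\|$. For a positive semidefinite matrix $Z$ we put $|w|_Z=(w^{\mathrm T}Zw)^{1/2}$.

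## 2. The subproblem and the algorithm

We use the classical description of the solutions of (1); see [4,13].

**THEOREM 2.1** *A feasible $d$ solves (1) if and only if there is $\lambda\ge0$ such that $(B+\lambda I)d=-g$, the matrix $B+\lambda I$ is positive semidefinite, and $\lambda(\Delta-\|d\|)=0$.*

In particular, the predicted reduction is

$$
-\phi(d)=\tfrac12\bigl(-g^{\mathrm T}d+\lambda\|d\|^2\bigr). \tag{2}
$$

The matrix $B_k$ is the identity until a pair has been stored. After that, take the last $m$ stored pairs, or all of them if there are fewer. Let $\delta=s^{\mathrm T}y/s^{\mathrm T}s$ for the oldest of these, and apply to $\delta I$, in chronological order, the updates

$$
B\ \longmapsto\ B-\frac{Bss^{\mathrm T}B}{s^{\mathrm T}Bs}+\frac{yy^{\mathrm T}}{s^{\mathrm T}y}. \tag{3}
$$

The values $m=1,2$ give the 1BFGS and 2BFGS matrices of [1], and $m=\infty$ gives full memory. Formula (3) is unchanged when $s$ and $y$ are divided by $\|s\|$, so we normalize pairs to have $\|s\|=1$.

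**ALGORITHM 1** Given $x_0$, $\Delta_0>0$, $\omega\ge0$ and constants $0<\eta_0\le\eta_1\le\eta_2<1$, $0<\gamma_1<1$, $\gamma_2\ge2$, repeat:

*Step 1:* Solve (1) for $d_k$ and set $\rho_k=(f(x_k)-f(x_k+d_k))/(-\phi_k(d_k))$.

*Step 2:* If $\rho_k\le\eta_0$, keep the point and the stored pairs, set $\Delta_{k+1}=\gamma_1\Delta_k$, and begin the next iteration.

*Step 3:* Set $x_{k+1}=x_k+d_k$. Store $\{s,y\}=\{d_k,g_{k+1}-g_k\}$ if $|s^{\mathrm T}y|>\omega\|s\|\|y\|$.

*Step 4:* Multiply the radius by $\gamma_1$ if $\rho_k<\eta_1$, by $\gamma_2$ if $\rho_k>\eta_2$, and by $1$ otherwise.

All steps in our construction reach the boundary. It therefore makes no difference whether the new radius is based on $\Delta_k$ or on $\|d_k\|$.

Let $\psi(t)=2t^2/(1+t^2)$. We assume throughout that

$$
\eta_0<\psi(\gamma_1),\qquad \eta_1<\psi(\gamma_1\gamma_2). \tag{4}
$$

When $m=1$ we also assume that

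$$
\eta_0=\eta_1<\psi(\gamma_1/7),\qquad \eta_2\ge\tfrac14. \tag{5}
$$

The values $(\eta_0,\eta_1,\eta_2,\gamma_1,\gamma_2)=(0.01,0.01,0.9,\frac12,2)$, an instance of the basic algorithm in [4], satisfy both conditions. The values $(\eta_0,\frac14,\frac34,\frac14,2)$ of [14, Algorithm 4.1] satisfy (4) for $0<\eta_0<2/17$.

Now let $f\in C^3$. At a point with $g=\nabla f(x)\ne0$, write

$$
G=\|g\|,\quad u=-g/G,\quad A=\nabla^2f(x),\quad p=-u^{\mathrm T}Au,\quad b=\|Au+pu\|.
$$

Thus $p>0$ where $f$ has negative curvature along its gradient. If $b>0$, then $v=(Au+pu)/b$ is a unit vector orthogonal to $u$. The derivative of $u$ in a direction $w$ is $-(I-uu^{\mathrm T})Aw/G$, and hence

$$
w^{\mathrm T}\nabla p=\frac{2b}{G}\,v^{\mathrm T}Aw-\nabla^3f[u,u,w]. \tag{6}
$$

The following quantities are unchanged by positive rescalings of $f$ and $x$:

$$
a=\frac{v^{\mathrm T}Av}{b},\qquad \mu_1=\frac{G}{b^2}\,u^{\mathrm T}\nabla p,\qquad \mu_2=\frac{G}{b^2}\,v^{\mathrm T}\nabla p .
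$$

**DEFINITION 2.2** Let $0<\kappa<1$. A point with $G>0$ and $b>0$ is a *$\kappa$-trap* if

$$
p=0,\qquad |a|<\kappa\mu_1,\qquad \mu_1<\kappa\mu_2,\qquad \mu_2<\kappa .
$$

## 3. The updated matrix

Every pair stored in our construction has $s^{\mathrm T}y<0$. In that situation $N=-B$ is an ordinary positive definite BFGS matrix for the pairs $\{s,-y\}$, and all updates are well defined. For positive definite $N$, put $N_s=N-Nss^{\mathrm T}N/(s^{\mathrm T}Ns)$. Then

$$
|w|_{N_s}=\min_{\alpha\in\mathbb R}|w-\alpha s|_N,\qquad N_ss=0,\qquad \|N_s\|\le\|N\|. \tag{7}
$$

The next lemma shows that a transversal step removes the large eigenvalue created by a nearly orthogonal pair. Its bound does not depend on the memory.

**LEMMA 3.1** *Given $L\ge1$ and $0<h\le1$, there is $M\ge L$ with the following property. Consider normalized pairs*

$$
\{s_0,y_0\},\{s_0',y_0'\},\ \dots,\ \{s_J,y_J\},\{s_J',y_J'\}
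$$

*with $\|y_j\|,\|y_j'\|\le L$, such that*

$$
s_j^{\mathrm T}y_j=-D_j<0,\quad s_j'^{\mathrm T}y_j'\le-h,\quad |y_j^{\mathrm T}s_j'|\ge h,\quad |y_{j-1}'^{\mathrm T}s_j|\ge h,\quad \sin\angle(s_j,s_j')\ge h. \tag{8}
$$

*For $j<J$, let $e_j\ge D_j$ bound the distances of $s_{j+1}$ and $s_{j+1}'$ from $\operatorname{span}\{s_j,s_j'\}$, and suppose that $\sum e_j\le1$. Let $B$ be obtained from $\delta I$, where $-L\le\delta<0$, by updating with any final segment of the list. Then $\|B\|\le M$. If the segment contains at least two pairs, then*

$$
\Bigl\|Bs_J-\frac{y_J'^{\mathrm T}s_J}{s_J'^{\mathrm T}y_J'}\,y_J'\Bigr\|\le MD_J. \tag{9}
$$

*Proof* After the update with $\{s_j',y_j'\}$, write

$$
N=Z_j+\frac{y_j'y_j'^{\mathrm T}}{|s_j'^{\mathrm T}y_j'|}.
$$

Here $Z_j$ is positive semidefinite, $Z_js_j'=0$, and the second term has norm at most $L^2/h$. If the segment begins with a primed pair, its first matrix $Z$ has norm at most $L$. If it begins with $\{s_j,y_j\}$, put $Z_{j-1}=|\delta|I$.

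Suppose that both pairs with index $j$ are used. Let $\hat y=y_{j-1}'$, or $\hat y=s_j$ if the segment begins with $\{s_j,y_j\}$. Given $w$, set

$$
\alpha'=\frac{y_j^{\mathrm T}w}{y_j^{\mathrm T}s_j'},\qquad \alpha=\frac{\hat y^{\mathrm T}(w-\alpha's_j')}{\hat y^{\mathrm T}s_j}.
$$

Apply (7) twice. The choice of $\alpha'$ annihilates the rank-one term in $y_j$, and the choice of $\alpha$ annihilates the term in $y_{j-1}'$, if it is present. Therefore

$$
|w|_{Z_j}\le|w-\alpha's_j'-\alpha s_j|_{Z_{j-1}},\qquad |\alpha|,|\alpha'|\le K\|w\|, \tag{10}
$$

where $K=(L/h)(1+L/h)$.

Let $z_j$ be the largest of the numbers $\|Z_i\|^{1/2}$ with $i\le j$. After the first double update, (10) gives $z_j\le(1+2K)\sqrt L$. For $w=s_j$, the vector on the right of (10) is

$$
-\alpha'\Bigl(s_j'-\frac{\hat y^{\mathrm T}s_j'}{\hat y^{\mathrm T}s_j}s_j\Bigr),\qquad |\alpha'|\le D_j/h.
$$

Hence $|s_j|_{Z_j}\le KD_jz_j$. Since $Z_js_j'=0$, the angle condition shows that a unit vector within $e_j$ of $\operatorname{span}\{s_j,s_j'\}$ has $Z_j$-seminorm at most $(1+K/h)e_jz_j$. Using (10) with index $j+1$, we obtain

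$$
z_{j+1}\le\bigl(1+2K(1+K/h)e_j\bigr)z_j .
$$

So $z_J$ is bounded in terms of $L$ and $h$, and this bounds $\|B\|$. Finally, $\|Z_Js_J\|\le z_J|s_J|_{Z_J}\le Kz_J^2D_J$, which gives (9). ■

## 4. The step near a trap

Define $t_0,t_1\in(0,1)$ by $\psi(t_i)=\eta_i$. By (4), we can fix $\bar t$ with

$$
\max\{t_0/\gamma_1,\ t_1/(\gamma_1\gamma_2),\ t_1,\ 3/4\}<\bar t<1, \tag{11}
$$

and we put $\bar\sigma=(1-\bar t^{\,2})^{1/2}$. The number $\kappa$ will be small in terms of the constants $\eta_i,\gamma_i$ alone.

Let $x_*$ be a $\kappa$-trap of a function $f_*$. Starred quantities, as well as $a,\mu_1,\mu_2$, now refer to $f_*$ at $x_*$. We rescale the function and the variables so that $G_*=b_*=1$. This commutes with Algorithm 1, except that $B_0$ becomes another positive multiple of $I$. By (6),

$$
A_*u_*=v_*,\qquad v_*^{\mathrm T}A_*v_*=a,\qquad \nabla^3f_*(x_*)[u_*,u_*,u_*]=2-\mu_1. \tag{12}
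$$

Take $M$ from Lemma 3.1 with $L=\|A_*\|+1$ and $h=\bar\sigma t_0$, and enlarge it so that $M\ge\|B_0\|$.

Given a small $\nu>0$, choose $r\le\nu$ and a $C^3$ neighbourhood $\mathcal U$ of $f_*$ on the ball $\|x-x_*\|\le r$ with the following property. For every $f\in\mathcal U$, the first three derivatives of $f$ throughout the ball are within $\nu$ of those of $f_*$ at $x_*$. In this section $f\in\mathcal U$, and all trust regions lie in the ball.

We use two kinds of error term. The constants in $O_0(\cdot)$ depend only on the $\eta_i$ and $\gamma_i$. Those in $O(\cdot)$ may also depend on the derivatives of $f_*$ at $x_*$. Neither kind depends on $\nu$, $m$, $\omega$ or the iteration. We choose $\nu$ after $\kappa$ and $f_*$, so small that every $O(\nu)$ term below is at most $\kappa\mu_1$ in size.

### 4.1 *The standard case*

A step computed from a matrix with $\|B\|\le M$ will be called a *forward step*.

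**LEMMA 4.1** *Let $d$ be a forward step from $x$ with radius $\Delta$, and put $\zeta=v_*^{\mathrm T}Bu_*$. Then $\|d\|=\Delta$ and $\rho=1+O(\nu)$. If $x_+=x+d$, the normalized pair is $\{s,y\}$, and $D=-s^{\mathrm T}y$, then*

$$
s=u(x_+)+O(\Delta),\qquad y=A(x_+)u(x_+)+O(\Delta), \tag{13}
$$

$$
p(x_+)=p(x)+(\mu_1+O(\nu))\Delta, \tag{14}
$$

$$
D=p(x)+\bigl(2\zeta-1+\tfrac12\mu_1+O(\nu)\bigr)\Delta, \tag{15}
$$

$$
u(x_+)^{\mathrm T}y=-D-(1-\zeta+O(\nu))\Delta . \tag{16}
$$

*Proof* From $(B+\lambda I)d=Gu$ we get $\lambda\ge G/\Delta-M>0$. Thus $\|d\|=\Delta$, $\lambda=G/\Delta+O(1)$, and

$$
s=u-\frac{\Delta}{G}(I-uu^{\mathrm T})Bu+O(\Delta^2),
$$

with $u$ and $G$ evaluated at $x$. The actual and predicted reductions are both $G\Delta+O(\Delta^2)$. This gives the estimate for $\rho$, and (13) and (14) follow as well.

Since $Au=-pu+bv$, we have $s^{\mathrm T}A(x)s=-p(x)-(2\zeta+O(\nu))\Delta$. By (12),

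$$
s^{\mathrm T}y=\int_0^1s^{\mathrm T}A(x+\tau d)s\,d\tau=s^{\mathrm T}A(x)s+\bigl(1-\tfrac12\mu_1+O(\nu)\bigr)\Delta,
$$

which is (15). Lastly, $u(x_+)=u-(v_*+O(\nu))\Delta$ and $y=v_*+O(\nu)$. Hence $(u(x_+)-s)^{\mathrm T}y=(\zeta-1+O(\nu))\Delta$, which is (16). ■

A forward step is therefore accepted, and it multiplies the radius by $\gamma_2$.

### 4.2 *The nearly hard case*

**LEMMA 4.2** *Let $x$ be the end point of a forward step with pair $\{s,y\}$, for which $\zeta\le3/4$ and $D>0$. Suppose that the matrix at $x$ is*

$$
B=\tilde B-yy^{\mathrm T}/D,\qquad \|\tilde B\|\le M,\qquad \tilde Bs=0, \tag{17}
$$

*and that the current radius satisfies $t:=D/\Delta\le\bar t$. Put $\sigma=(1-t^2)^{1/2}$. Then the solution $d$ of (1) has norm $\Delta$, and $s'=d/\Delta$ satisfies*

$$
s'=tu_*-\sigma v_*+O(\nu),\qquad \operatorname{dist}\bigl(s',\operatorname{span}\{u(x),y\}\bigr)=O(D). \tag{18}
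$$

*Moreover, $\rho=\psi(t)+O(\nu)$, uniformly for $0<t\le\bar t$.*

*Proof* The smallest eigenvalue of $B$ is $\lambda_1=-\|y\|^2/D+O(1)$, with a unit eigenvector $w=y/\|y\|+O(D)$. By interlacing, the other eigenvalues lie in $[-M,M]$.

Write $u=u(x)$. By (16) we have $y^{\mathrm T}u\le-D$, and by (13) and (17) we have $\tilde Bu=O(\nu)$. Consequently

$$
\lambda_1w^{\mathrm T}u=w^{\mathrm T}\tilde Bu-\frac{(w^{\mathrm T}y)(y^{\mathrm T}u)}{D}\ge1-O(\nu)>0 .
$$

So $w^{\mathrm T}u<0$. Theorem 2.1 gives $\lambda\ge-\lambda_1>0$, $\|d\|=\Delta$, and

$$
(\lambda+\lambda_1)\,w^{\mathrm T}d=G\,w^{\mathrm T}u. \tag{19}
$$

It follows that $w^{\mathrm T}d<0$.

Let the subscript $\perp$ denote the component orthogonal to $w$. Then $d_\perp=(G/\lambda)u_\perp+O(D^2)$, and so $\|d_\perp\|\le(1+O(\nu))D$. Since $t\le\bar t$, we get $|w^{\mathrm T}d|\ge\bar\sigma\Delta/2$. As $w^{\mathrm T}u=O(\nu)$, equation (19) yields $\lambda+\lambda_1=O(\nu)/\Delta$. Thus $\lambda D=1+O(\nu)$, and (18) follows.

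The actual reduction is $(t+O(\nu))\Delta$. By (2), the predicted reduction is

$$
\tfrac12\Bigl(t+O(\nu)+\frac{1+O(\nu)}{t}\Bigr)\Delta .
$$

Their quotient is $\psi(t)+O(\nu)$. ■

We call this a *side step*. It is accepted only if $t\ge t_0-O(\nu)$, and rejected only if $t\le t_0+O(\nu)$. Its normalized gradient difference is $y'=A_*s'+O(\nu)$. By (12) and (18),

$$
u_*^{\mathrm T}y'=-\sigma+O(\nu),\quad v_*^{\mathrm T}y'=t-a\sigma+O(\nu),\quad s'^{\mathrm T}y'=-\sigma(2t-a\sigma)+O(\nu), \tag{20}
$$

$$
p(x+d)=p(x)+(\mu_1t-\mu_2\sigma+O(\nu))\Delta . \tag{21}
$$

An accepted side step has $s'^{\mathrm T}y'\le-h$, so its pair is stored whenever $\omega<h/L$.

**LEMMA 4.3** *Suppose that the path so far has length at most $r$. Suppose also that the stored pairs alternate between forward pairs satisfying the hypotheses of Lemma 4.2 and the pairs of the side steps that follow them, beginning with a forward pair. A last forward pair need only satisfy $D>0$.*

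1. *If the last stored pair is a forward pair, the current matrix has the form (17).*
2. *If it is a side pair with parameters $t,\sigma$, then $\|B\|\le M$ and*

$$
1-2\zeta=\begin{cases}O_0(\kappa\mu_1),&m\ge2,\\ 4t^2\sigma^2+O_0(\kappa\mu_1),&m=1.\end{cases} \tag{22}
$$

*Proof* Conditions (8) follow from (13), (18) and (20).

The plane $\operatorname{span}\{u(x),A(x)u(x)\}$ is a Lipschitz function of $x$. By (13) and (18), the distances of $s_j$ and $s_j'$ from this plane, taken at the point where the two steps meet, are bounded by a constant times the sum of their lengths. Also, $D_j$ is at most the length of the side step, and the sine of the angle between $s_j$ and $s_j'$ is at least $h$. We may therefore take $e_j$ to be a constant times the length of the path from the start of step $s_j$ to the end of step $s_{j+1}'$. Then $\sum e_j=O(r)\le1$, and Lemma 3.1 applies.

This bounds $B$ in the second case. In the first case it bounds the matrix to which the last update is applied, and (7) gives (17).

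By (20), the term $y'y'^{\mathrm T}/(s'^{\mathrm T}y')$ contributes

$$
\frac{t-a\sigma}{2t-a\sigma}+O(\nu)=\tfrac12+O_0(\kappa\mu_1)
$$

to $\zeta$. For $m\ge2$, the rest of $B$ contributes $O(\nu)$, by (9). For $m=1$, the rest is $(s'^{\mathrm T}y')(I-s's'^{\mathrm T})$, which contributes $-2t^2\sigma^2+O_0(\kappa\mu_1)$. ■

## 5. The behaviour of the algorithm

**THEOREM 5.1** *Let the constants of Algorithm 1 satisfy (4), and also (5) if $m=1$. There is $\kappa>0$, depending only on the $\eta_i$ and $\gamma_i$, with the following property.*

*Let $f_*\in C^3(\mathbb R^n)$ have a $\kappa$-trap $x_*$, and let $\Delta_0>0$ be sufficiently small. Then there are a $C^3$ neighbourhood $\mathcal U$ of $f_*$ on a ball about $x_*$, a nonempty open set $X\subset\mathbb R^n$, and constants $c,C,\omega_0>0$ and $\vartheta\in(0,1)$, such that the following hold for all $f\in\mathcal U$ and $x_0\in X$.*

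1. *If $\omega=0$ and $1\le m\le\infty$, every iteration is well defined, $\Delta_k\le C\vartheta^k$, and $x_k$ converges to a point $x_\infty$ with*
$$
\|\nabla f(x_\infty)\|\ge\tfrac12\|\nabla f_*(x_*)\|>0 .
$$
*The matrices $B_k$ are unbounded.*
2. *If $0<\omega\le\omega_0$ and $2\le m\le\infty$, then for all $k\le c/\omega$ the iteration is well defined and*
$$
\Delta_k\le C(\vartheta^k+\omega),\qquad \|g_k\|\ge\tfrac12\|\nabla f_*(x_*)\| .
$$

*The sets and constants can be chosen to be the same for all $m\ge2$.*

*Proof* We use the normalization of Section 4. We argue by induction under the hypothesis

$$
\Delta_0+\dots+\Delta_k\le r/2, \tag{23}
$$

which is verified at the end. A *turn* is the moment just after a forward pair has been stored. A *cycle* runs from one turn to the next.

*(i) The first turn.* Put $\xi=1+\gamma_2(t_1+\bar t)/2$ if $m\ge2$, and $\xi=1.68$ if $m=1$. With $p$ computed from $f_*$, let

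$$
X=\{x:\ \|x-x_*\|<r/2,\ |p(x)/\Delta_0-\xi|<\kappa\}.
$$

This set is open. It is nonempty for small $\Delta_0$, because $p(x_*)=0$ and $\nabla p(x_*)\ne0$. Shrink $\mathcal U$ so that passing from $f_*$ to any $f\in\mathcal U$ changes $p$ by less than $\kappa\Delta_0$.

The first step is a forward step with $\zeta=0$. After it, (14) and (15) give

$$
p=(\xi+O_0(\kappa))\Delta_0,\qquad D=(\xi-1+O_0(\kappa))\Delta_0,\qquad \Delta=\gamma_2\Delta_0. \tag{24}
$$

Its pair is stored if $\omega_0$ is a sufficiently small multiple of $\Delta_0$. At this turn,

$$
0<D\le p,\qquad D/\Delta\le\bar t. \tag{25}
$$

We show that (25) holds at every turn.

*(ii) The side step.* Consider a turn satisfying (25). Lemmas 4.3 and 4.2 apply. A rejection occurs only when $t\le t_0+O(\nu)$, and it replaces $t$ by $t/\gamma_1$. By (11), this is still less than $\bar t$. After finitely many rejections, a side step is accepted with a radius $\hat\Delta$ satisfying

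$$
t_0/2\le t=D/\hat\Delta\le\bar t .
$$

Since $\hat\Delta\le2p/t_0$, relation (21) shows that the new value $\hat p$ of $p$ satisfies

$$
\hat p=(1+O_0(\kappa))p>0 . \tag{26}
$$

The next radius is $\gamma\hat\Delta$, where $\gamma\in\{\gamma_1,1,\gamma_2\}$. By Lemma 4.3, forward steps follow until another pair is stored, and they have $\zeta\le3/4$. We mark the quantities at the next turn with a superscript $+$.

*(iii) The forward steps for $m\ge2$.* Consider one of these steps, from a point $x$ and with radius $\Delta'$. By (14), (15) and (22), its value $D'$ satisfies

$$
p(x)+\tfrac13\mu_1\Delta'\le D'\le p(x_+)\le p(x)+\tfrac32\mu_1\Delta'. \tag{27}
$$

In particular, $p$ increases along these steps and $D'>0$.

Suppose that the pair is skipped. Then $D'\le(1+O_0(\kappa))\omega$. The pair at the preceding turn was stored, so $p\ge D\ge(1-O_0(\kappa))\omega$. Comparing these inequalities with (26) and (27) gives

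$$
p=(1+O_0(\kappa))\omega,\qquad \mu_1\Delta'=O_0(\kappa)p . \tag{28}
$$

The radius grows geometrically during the forward steps, so only finitely many pairs are skipped.

Let $\Delta_{\mathrm f}$ be the radius of the forward step whose pair is stored. It is either $\gamma\hat\Delta$ or $\gamma_2$ times a radius satisfying (28). In both cases $\mu_1\Delta_{\mathrm f}=O_0(\kappa)p$. The forward radii sum to at most $2\Delta_{\mathrm f}$, so (26) and (27) yield

$$
0<D^+\le p^+,\qquad D^+=(1+O_0(\kappa))p,\qquad p^+=(1+O_0(\kappa))p . \tag{29}
$$

These estimates use only (25) and the storage test at the preceding turn. Their constants therefore do not accumulate from cycle to cycle.

Since $\Delta^+=\gamma_2\Delta_{\mathrm f}\ge\gamma_2\gamma\hat\Delta$, we have

$$
\frac{D^+}{\Delta^+}\le(1+O_0(\kappa))\frac{p}{\gamma_2\gamma\hat\Delta}. \tag{30}
$$

In the first cycle, (24) gives $t=(t_1+\bar t)/2+O_0(\kappa)$. There is no rejection, $\gamma\ge1$, and the right side of (30) is at most $3/4+O_0(\kappa)$.

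In later cycles, (29) gives $p/\hat\Delta=(1+O_0(\kappa))t$. If $\gamma\ge1$, the right side of (30) is at most $\bar t/2+O_0(\kappa)$. If $\gamma=\gamma_1$, then $t\le t_1+O(\nu)$, and it is at most $t_1/(\gamma_1\gamma_2)+O_0(\kappa)$. By (11), all three bounds are less than $\bar t$ for small $\kappa$. Thus (25) holds at the next turn.

*(iv) The forward step for $m=1$ and $\omega=0$.* Put $q=D/p$. We maintain the stronger conditions

$$
2/5\le q\le1,\qquad tq\le1/7, \tag{31}
$$

which imply $t\le5/14$ and hence (25). They hold at the first turn, where $q=17/42+O_0(\kappa)$ and $t\le0.34+O_0(\kappa)$. They also survive a rejection, since (5) gives $t_0/\gamma_1<1/7$.

Because $\psi(5/14)<1/4$, condition (5) shows that the accepted side step leaves the radius unchanged. From (14), (15), (22) and (26) we obtain $D^+\le p^+=(1+O_0(\kappa))p$ and

$$
q^+=1-4\sigma^2tq+O_0(\kappa)\ge\tfrac37-O_0(\kappa)>\tfrac25 .
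$$

So the forward pair is stored, and $t^+=(1+O_0(\kappa))\,tq^+/(\gamma_2q)$. Now $4\sigma^2>3.4$, and the maximum of $z(1-3.4z)^2$ on $[0,1/7]$ is $4/(27\cdot3.4)$. Hence

$$
t^+q^+\le\frac{tq\,(1-3.4\,tq)^2}{2q^2}+O_0(\kappa)\le\frac{25}{8}\cdot\frac{4}{27\cdot3.4}+O_0(\kappa)<0.137+O_0(\kappa)<\frac17 .
$$

This proves (31) at the next turn.

*(v) The decay of the radius.* By (24), (29) and (31), at every turn $D$ is at least a fixed fraction of $p$. In a cycle without a skipped pair, (14), (21) and $\mu_1<\kappa\mu_2$ give

$$
p^+\le p-\mu_2(\bar\sigma-O_0(\kappa))\hat\Delta\le p-\tfrac12\bar\sigma\mu_2D\le\vartheta_1p,
$$

with a fixed $\vartheta_1\in(0,1)$. In a cycle with a skipped pair, (28) and (29) give $p^+\le2\omega$. So the value $p_j$ at the $j$th turn satisfies

$$
p_j\le\max\{\vartheta_1^{\,j}p_0,\ 2\omega\},\qquad p_0=O_0(\Delta_0).
$$

All radii in a cycle lie between $\gamma_1D$ and $O_0(p/\mu_1)$. They decrease geometrically during the rejections and increase geometrically during the forward steps. Each cycle therefore has a bounded number of iterations, and

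$$
\Delta_k\le C_1(\Delta_0\vartheta^k+\omega),
$$

where $C_1$ and $\vartheta<1$ do not depend on $\Delta_0$ or $\omega$. The bound on each radius uses only the preceding iterations. Summing, we see that (23) persists if $\Delta_0$ is small and $k\omega\le c$ for a small constant $c$. This closes the induction.

These iterates stay in the ball, where $\|g\|\ge1-\nu\ge1/2$. This proves the second assertion. If $\omega=0$, the estimates hold for all $k$, so the steps are summable and the iterates converge within the ball. In that case $D\to0$ along the turns, and (17) shows that the matrices are unbounded. ■

For the matrices of [1], the standard counting argument gives an upper bound of the same order.

**PROPOSITION 5.2** *Let $m\le2$, let $f\in C^2$ have a bounded level set $\{x:f(x)\le f(x_0)\}$, and let $\varepsilon>0$. For $0<\omega\le1$, Algorithm 1 reaches $\|g_k\|\le\varepsilon$ within $C'/\omega$ iterations, where $C'$ does not depend on $\omega$.*

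*Proof* Let $L'$ bound $\|\nabla^2f\|$ within distance $1$ of the convex hull of the level set. Each stored term $yy^{\mathrm T}/(s^{\mathrm T}y)$ has norm at most $L'/\omega$. The matrix after the first update is positive or negative definite. Hence the second update is well defined, and (7) gives $\|B_k\|\le M':=1+3L'/\omega$.

While $\|g_k\|>\varepsilon$, Powell's estimate [15] gives $-\phi_k(d_k)\ge\frac12\varepsilon\min\{\Delta_k,\varepsilon/M'\}$. For $\Delta_k\le1$, the actual and predicted reductions differ by at most $M'\Delta_k^2$. So the radius is not reduced when $\Delta_k<\min\{1,(1-\eta_1)\varepsilon/(2M')\}$, and it stays above a fixed multiple of $\omega$.

Every iteration that does not reduce the radius thus lowers $f$ by at least a fixed multiple of $\omega$. There are at most a constant times $1/\omega$ such iterations, and each enlarges the radius by at most $\gamma_2$. The remaining iterations multiply it by $\gamma_1$, so the lower bound on the radius limits their number to the same order. ■

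For $m=2$, an objective in $\mathcal U$ with bounded level sets, and any fixed tolerance below $\frac12\|\nabla f_*(x_*)\|$, the iteration count from $X$ is therefore $\Theta(1/\omega)$ as $\omega\to0$.

## 6. Examples

In this section $\kappa$ is the constant of Theorem 5.1.

### 6.1 *Quartic polynomials*

For $n\ge2$ and $0<\mu<\kappa$, with subscripts denoting coordinates, let

$$
f_*(x)=-x_1+x_1x_2+\frac{2-\mu^2}{6}\,x_1^3-\frac{\mu}{2}\,x_1^2x_2+\|x\|^4 .
$$

At the origin, $u$ and $v$ are the first two coordinate vectors, $G=b=1$, and $p=a=0$. Formula (6) gives $\mu_1=\mu^2$ and $\mu_2=\mu$. The origin is thus a $\kappa$-trap. The conclusions of Theorem 5.1 hold for every quartic polynomial with sufficiently close coefficients, and all such polynomials are coercive.

The smallness of $\Delta_0$ is only a matter of scale. Replacing $f(x)$ by $T^2f(x/T)$, and multiplying $x_0$ and $\Delta_0$ by $T$, multiplies all iterates and radii by $T$ and leaves the matrices unchanged. Open sets of failing problems therefore exist for every prescribed initial radius.

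### 6.2 *Other objectives*

The next result locates traps by means of equations that do not involve $\kappa$.

**PROPOSITION 6.1**

1. *Let $n\ge4$ and $f\in C^4$. If the map $x\mapsto(p,a,\mu_1,\mu_2)$ has a zero at which its derivative has rank four, then $f$ has $\kappa$-traps arbitrarily close to that zero.*
2. *Let $f\in C^3$. If $Ag\ne0$ and $g^{\mathrm T}Ag=g^{\mathrm T}A^3g=0$ at some point, then there are arbitrarily $C^2$-small smooth perturbations of $f$ that make this point a $\kappa$-trap.*

*Proof* In the first case, the image of every neighbourhood of the zero contains $(0,0,\mu^2,\mu)$ for all small $\mu>0$.

In the second case, $p=0$ and $v=Au/b$, so $a=0$. Add a homogeneous cubic centred at the point, multiplied by a smooth cutoff of radius $R$. By (6), the cubic can be chosen to give any prescribed $\mu_1$ and $\mu_2$. The $C^2$ norm of the perturbation tends to zero with $R$. ■

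As an illustration, take Himmelblau's function

$$
f(x)=(x_1^2+x_2-11)^2+(x_1+x_2^2-7)^2,
$$

whose extended form is among the test problems of [1]. Its Hessian has zero trace on the circle $3\|x\|^2+x_1+x_2=17$. Consider the short arc from $\sqrt{17/6}\,(1,-1)$ to $((\sqrt{205}-1)/6,0)$. On this arc $\partial f/\partial x_1<0$, and $A$ is nonzero and traceless, so $A^2$ is a positive multiple of $I$. Direct evaluation shows that $g^{\mathrm T}Ag$ is negative at the first end point and positive at the second. At a zero between them, the second part of Proposition 6.1 applies.

## 7. Conclusions

Under conditions (4) and (5), the boundedness hypothesis of [1] fails for the unsafeguarded method on an open set of smooth problems, and convergence to stationary points fails with it. Small perturbations of the objective or of the starting point do not help, and neither does more memory. For $m\ge2$, a small skipping threshold $\omega$ costs at least a multiple of $1/\omega$ iterations on these problems.

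The proof relies on retaining pairs of negative curvature and on solving the subproblem exactly. It says nothing about positive definite variants or truncated conjugate gradient steps. For $m=1$, we have proved nonconvergence only under the stronger condition (5), and we have not proved the $1/\omega$ lower bound. The constants $\kappa$ and $c$ have not been evaluated numerically.
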